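\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Neural System Level Synthesis for Planar Swarms:\\
The Incremental Gain Needed to Avoid Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural System Level Synthesis replaces a free stable operator by a
Recurrent Equilibrium Network (REN), which has a finite incremental gain
$\gamma$. We determine how large $\gamma$ must be for collision-free
formation control. Consider $N$ planar vehicles with linear drag and
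unconstrained forces, starting at rest at independent uniform positions
in the unit square. Along the interpolated trajectories, each pair must
keep a clearance $r\le 1/(8\sqrt N)$, or its initial distance if that is
smaller. For $\gamma$ above a constant, we prove that the best success
probability is $\exp(-\Theta(N^{3/2}r/\gamma))$. The limit holds for
centralized operators of any size, and decentralized RENs with biases
and a feedforward term attain it. At constant density, a fixed success
probability close to one requires incremental gain of order $N$, and of
order $N^{3/2}$, up to a logarithm, for affine operators. A discontinuous
operator needs only an ordinary gain of $O(\sqrt{\log N})$. The main tool
is a direct product inequality for Lipschitz maps on a torus.
\end{abstract}

\section{Introduction}

Learning over policies that are stabilizing by construction is useful
only if the chosen class contains good policies. Neural System Level
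Synthesis (Neur-SLS) \cite{neursls} starts from a strongly stabilizing
base controller and describes every stable closed loop through one stable
operator $\M$. It then searches for $\M$ among Recurrent Equilibrium
Networks (RENs) \cite{ren}, and is demonstrated on up to twelve planar
vehicles that reach a formation without colliding. Its authors caution
that RENs may be a much poorer class than all stable operators, but do
not quantify the loss.

One feature separates the two classes at every network size: a
contracting REN has a finite \emph{incremental} gain \cite[Thm.~2]{ren}.
Later work has made gain bounds a design specification. They yield
Lipschitz closed loops \cite{react}, and stability under model mismatch
through a small-gain test \cite{boost,ssm}. The magnitude-and-direction
policies of \cite{mad} enlarge any given class of stable operators, and
that paper points out the lack of quantitative results on what such
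classes miss. A performance gap between neural and linear controllers is
proved in \cite{inc} for a scalar constrained plant.

For collision avoidance, the classical obstruction is topological. No
continuous planner or feedback succeeds from every initial configuration
\cite{kr,farber,fy}. This says little about random initial conditions,
because the exceptional set can have measure zero \cite{kr}. Efficient
planners for large swarms are also known when continuity is not required
\cite{demaine}. To our knowledge, the sensitivity that a controller needs
as the swarm grows has not been determined.

\subsection{Contributions}
For the linear-drag vehicles of \cite{neursls} with uniformly random
initial positions, we find the best probability of a collision-free
motion at a given incremental gain, up to a constant in the exponent
(Theorem~\ref{th:main}). We also treat affine operators, which include
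the finite impulse response (FIR) operators of linear SLS \cite{sls}
(Theorem~\ref{th:affine}). At constant density, $r=1/(8\sqrt N)$, a fixed
success probability close to one requires the following gains.

\begin{center}
\begin{tabular}{lll}
\hline
Operator & Type of gain & Required size\\
\hline
affine & incremental & $N^{3/2}$, up to $\log N$\\
arbitrary, or REN & incremental & $\Theta(N)$\\
arbitrary & ordinary & $O(\sqrt{\log N})$\\
\hline
\end{tabular}
\end{center}

All three constructions use unconstrained forces. The first two use a
feedforward term, and the REN has biases. The lower bounds hold with or
without these features.

The main difficulty is that a centralized controller might arrange for
all unavoidable collisions to occur on the same small set of initial
conditions. Such savings do occur in the closely related odd cycle game
and foam problem \cite{fko,raz,korw}, although symmetry limits them
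\cite{bm}. We prove that a Euclidean Lipschitz bound rules them out, up
to a constant in the exponent (Theorem~\ref{th:product}).

\smallskip
\textbf{Notation:}
We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}_2$ for the
$\ell_2$ norm of a sequence. The causal operators mapping $\ell_2$ into
$\ell_2$ form the set $\mathcal L_2$. An operator has \emph{ordinary
gain} at most $\gamma$ if $\norm{\M(\wb)}_2\le\gamma\norm{\wb}_2$, and
\emph{incremental gain} at most $\gamma$ if
$\norm{\M(\wb)-\M(\wb')}_2\le\gamma\norm{\wb-\wb'}_2$, for all
$\wb,\wb'\in\ell_2$. Positive constants $c,C$ may change from line to
line. They depend at most on the parameters $m,b,T_s,K'$ of one vehicle.

\section{Problem Statement and Neural System Level Synthesis}

There are $N\ge2$ vehicles, labelled $i=0,\dots,N-1$. Their positions
$p^i_t\in\R^2$ and velocities $q^i_t\in\R^2$ obey
\begin{equation}\label{eq:plant}
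p^i_{t+1}=p^i_t+T_sq^i_t,\qquad
q^i_{t+1}=q^i_t+\tfrac{T_s}{m}(u^i_t-bq^i_t).
\end{equation}
Given targets $\bar p^i$, the Neur-SLS policy is
\begin{equation}\label{eq:policy}
u^i_t=K'(\bar p^i-p^i_t)+v^i_t,\qquad \mathbf v=\M(\wb),
\end{equation}
where $K'\in\R^{2\times2}$ makes a single vehicle Schur stable. The
signal $\wb$ lists the initial value of the state $(p-\bar p,q)$ and any
later additive disturbances. By \cite[Thm.~2]{neursls}, the choices
$\M\in\mathcal L_2$ give exactly the $\ell_2$-stable closed loops. As in
the experiments of \cite{neursls}, we evaluate performance when only the
initial state is nonzero.

\begin{assumption}\label{as}
The vehicles start at rest at independent uniform positions
$y^i\in[0,1]^2$. The clearance satisfies $0<r\le1/(8\sqrt N)$. The
targets are fixed points of $[0,1]^2$ at mutual distances at least $r$.
\end{assumption}

Let $p(\tau)$, $\tau\ge0$, be the piecewise linear interpolation of
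$(p_t)$. We use it so that vehicles cannot pass through each other
between samples.

\begin{definition}[Safe motion]
A motion is \emph{safe} if, for all $i\neq j$ and $\tau\ge0$,
\[
|p^i(\tau)-p^j(\tau)|\ge\min\{r,|y^i-y^j|\}.
\]
We write $S(\M)$ for the probability that
\eqref{eq:plant}--\eqref{eq:policy} is safe.
\end{definition}

The minimum excuses pairs that happen to start too close. Our lower
bounds use only pairs that start at least $r$ apart.

Two observations turn the problem into a geometric one. First, the base
loop consists of $N$ copies of one Schur stable system, so its gain does
not depend on $N$. Hence there is a constant $\kappa\ge1$ such that, if
$\M\in\mathcal L_2$ has incremental gain at most $\gamma$, with
$\gamma\ge1$, then
\begin{equation}\label{eq:lip}
p_t(y)\to\bar p,\quad
\sum_{t}|p_t(y)-p_t(y')|^2\le\Gamma^2|y-y'|^2
\end{equation}
with $\Gamma=\kappa\gamma$. If $\M$ is affine, so is every $p_t(\cdot)$.

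Second, call $(\pi_t(y))_{t\ge0}$ a \emph{plan} if $\pi_0=\pi_1=y$ and
$\pi_t=\bar p$ from some time on. Put $e_t=\pi_t-\bar p$. Substitution in
\eqref{eq:plant}--\eqref{eq:policy} shows that the input
\begin{align}
v^i_t(y)={}&\tfrac{m}{T_s^2}(e^i_{t+2}-2e^i_{t+1}+e^i_t)\nonumber\\
&+\tfrac{b}{T_s}(e^i_{t+1}-e^i_t)+K'e^i_t\label{eq:flat}
\end{align}
produces $p_t=\pi_t$. It is causal, because $w_0$ determines $y$.

\section{Main Result: The Incremental Gain Needed for Safety}

\begin{theorem}\label{th:main}
Consider \eqref{eq:plant}--\eqref{eq:policy} under Assumption~\ref{as}.
\begin{enumerate}
\item Let $\gamma\ge1$. Every $\M\in\mathcal L_2$ with incremental gain
at most $\gamma$ satisfies
\[
S(\M)\le\exp(-cN^{3/2}r/\gamma).
\]
\item For every $\gamma\ge C$, some $\M\in\mathcal L_2$ with incremental
gain at most $\gamma$ satisfies
\[
S(\M)\ge\exp(-CN^{3/2}r/\gamma).
\]
It consists of a finitely supported feedforward signal plus one acyclic
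REN with biases per vehicle. Each REN reads only its own vehicle's
disturbance, has $O(\sqrt N)$ neurons and $O(\log N)$ states, and
satisfies the matrix inequality of \cite[Thm.~1]{ren} that certifies the
gain $\gamma$.
\item Some discontinuous, centralized $\M\in\mathcal L_2$ has ordinary
gain at most $C\sqrt{\log N}$ and $S(\M)\ge1-2^{-N}$.
\end{enumerate}
\end{theorem}

At constant density and fixed $\gamma$, the success probability is
therefore exponentially small in $N$, whatever the network size or the
amount of training. Point 3) bears on the small-gain test of
\cite[Thm.~3]{boost}, which involves only the ordinary gain of $\M$.
Certifying that gain through an incremental bound raises the smallest
usable value from $O(\sqrt{\log N})$ to $\Omega(N)$.

We prove point 1) in this section, and points 2) and 3) in
Section~\ref{sec:upper}.

\subsection{A direct product inequality}

\begin{theorem}\label{th:product}
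Let $s:\R^k\to[-1,1]^k$ be $\Lambda$-Lipschitz for the Euclidean norms.
Suppose that, for each $j$, adding $1$ to $\theta_j$ changes the sign of
$s_j(\theta)$ and leaves the other components unchanged. Then
\[
\operatorname{vol}\{\theta\in[0,1)^k: s(\theta)\in\{\pm1\}^k\}
\le e^{-k/(5\Lambda)}.
\]
\end{theorem}

For $\Lambda\ge2$, letting each $s_j$ depend on $\theta_j$ alone achieves
the volume $(1-2/\Lambda)^k$. The exponent thus has the right order for
large $\Lambda$.

\begin{proof}
Let $\mathcal A=s^{-1}(\{\pm1\}^k)$, a $\mathbb Z^k$-periodic set, and
let $B=[0,1)^k$. We may assume that $\mathcal A\cap B$ has volume
$e^{-H}>0$. Let $X$ be uniform on $\mathcal A\cap B$ and let $G$ be an
independent standard Gaussian vector. For $t>0$, put $W=\sqrt t\,G$ and
$Y=X+W$, and let $\varphi_t$ be the density of $W$.

Call $F(\theta,\eta)$ \emph{periodic} if it is unchanged when the same
integer vector is added to both arguments. Splitting $\R^k$ into
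translates of $B$ gives, for periodic $F$ that is nonnegative or has
$\E|F(X,Y)|<\infty$,
\begin{equation}\label{eq:unfold}
\E F(X,Y)=e^{H}\!\int_B\!\int_{\mathcal A}
F(\theta,\eta)\varphi_t(\eta-\theta)\,d\theta\,d\eta.
\end{equation}

\emph{Step 1: a shift inequality.} This is a change of variables of
Cameron--Martin type. Let $F(\theta,\eta)=f(\eta)+U(\eta)s(\theta)$ be
periodic, where $f$ and $U$ are bounded and Borel, and $U(\eta)$ has
operator norm at most $1/\Lambda$. We claim that
\begin{equation}\label{eq:shift}
\E\big[\langle W,F(X,Y)\rangle-\tfrac12|F(X,Y)|^2\big]\le tH.
\end{equation}
Fix $\eta$ and $0<\lambda<1$. The map
$\theta\mapsto\theta+\lambda F(\theta,\eta)$ is injective, since it is
the identity plus a contraction. It is a translation on each of the $2^k$
parts of $\mathcal A$ on which $s$ is constant. Hence
\[
\int_{\mathcal A}\varphi_t(\eta-\theta-\lambda F(\theta,\eta))\,d\theta\le1.
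\]
By \eqref{eq:unfold}, $\E[\varphi_t(W-\lambda F)/\varphi_t(W)]\le e^H$.
Jensen's inequality and $\lambda\uparrow1$ give \eqref{eq:shift}.

\emph{Step 2: noise changes $s$ little.} Let $Q(t)=\E|s(Y)-s(X)|^2$. The
Lipschitz bound alone gives $Q(t)\le\Lambda^2kt$. We show that $k$ can be
replaced by $2H$:
\begin{equation}\label{eq:Q}
Q(t)\le2\Lambda^2Ht.
\end{equation}
Since $Y$ has a density, $s$ is almost surely differentiable at $Y$, by
Rademacher's theorem. Set $Ds=0$ where the derivative does not exist.
Dominated convergence gives, for every $t>0$,
\[
tQ'(t)=\E\langle s(Y)-s(X),Ds(Y)W\rangle.
\]
Apply \eqref{eq:shift} to
\[
F(\theta,\eta)=\Lambda^{-2}Ds(\eta)^{\mathsf T}(s(\eta)-s(\theta)).
\]
This function is periodic because the sign changes cancel, and
$\E|F|^2\le Q/\Lambda^2$. We obtain $tQ'-Q/2\le\Lambda^2Ht$, that is,
\[
(Q/\sqrt t)'\le\Lambda^2H/\sqrt t.
\]
Since $Q(t)/\sqrt t\to0$ as $t\downarrow0$, this proves \eqref{eq:Q}.

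\emph{Step 3: the sign changes.} Define the smooth functions
\[
\psi_j(\eta)=e^H\int_{\mathcal A}s_j(\theta)\varphi_t(\eta-\theta)\,d\theta .
\]
Each $\psi_j$ has the same symmetries as $s_j$. On a unit segment in
direction $j$ starting at $\eta$, it therefore varies by at least
$2|\psi_j(\eta)|$. Integrate this over $B$, then use $|s_j|\le1$,
\eqref{eq:unfold} and the Cauchy--Schwarz inequality:
\begin{align*}
\sum_j\int_B|\partial_j\psi_j|&\ge2\sum_j\int_B\psi_js_j\\
&=2\E\langle s(X),s(Y)\rangle\ge2\big(k-\sqrt{kQ(t)}\big).
\end{align*}
Next take
$F_j=-\Lambda^{-1}\operatorname{sign}(\partial_j\psi_j(\eta))\,s_j(\theta)$,
which is periodic. By \eqref{eq:unfold},
$\E\langle W,F\rangle=\frac t\Lambda\sum_j\int_B|\partial_j\psi_j|$.
Also $|F|^2\le k/\Lambda^2$. So \eqref{eq:shift} gives
\[
\sum_j\int_B|\partial_j\psi_j|\le\Lambda H+\frac{k}{2\Lambda t}.
\]
Choose $t=1/\Lambda$ and write $\rho=\Lambda H/k$. The two bounds and
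\eqref{eq:Q} yield $\rho+2\sqrt{2\rho}\ge3/2$. Hence $\rho\ge1/5$.
\end{proof}

\subsection{Proof of the lower bound}

We find order $N$ disjoint pairs of neighbouring vehicles and apply
Theorem~\ref{th:product} to their orientations.

\begin{proof}
We prove point 1) of Theorem~\ref{th:main}. Divide the unit square into
cells of side $h=1/\lceil\sqrt N\rceil$. Then $1/(4N)\le h^2\le1/N$ and
$r\le h/4$. Call a cell \emph{paired} if it holds exactly two vehicles,
their midpoint lies in the concentric square of side $h/2$, and their
distance lies in $[h/4,h/2)$. Let $k$ be the number of paired cells.

\emph{Step 1: conditioning.} Rotating such a pair about its midpoint
keeps it in its cell and preserves Lebesgue measure. Condition on the
paired cells, their occupants, their midpoints, their distances $d_j$,
and the positions of all other vehicles. The orientations of the $k$
pairs are then independent and uniform.

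Identify $\R^2$ with $\mathbb C$, and write the initial relative position
of pair $j$ as $d_je^{2\pi\mathrm i\theta_j}$, with $\theta\in\R^k$. The
resulting configuration satisfies
\[
|y(\theta)-y(\theta')|^2\le\tfrac12\pi^2h^2|\theta-\theta'|^2.
\]
Let $z_j(\theta,\tau)$ be the relative position of pair $j$ at time
$\tau$. It is continuous on $\tau\in[0,\infty]$, and it ends at a point
$\bar z_j\ne0$ that does not depend on $\theta$. Put
$\Delta_j=\sup_\tau|z_j(\theta,\tau)-z_j(\theta',\tau)|$. The supremum
can be taken over integer times, and the pairs are disjoint. So
\eqref{eq:lip} gives
\begin{equation}\label{eq:Delta}
\textstyle\sum_j\Delta_j^2\le(\pi h\Gamma)^2|\theta-\theta'|^2.
\end{equation}

\emph{Step 2: a signed clearance.} Fix a square root $\omega_j$ of
$\bar z_j$, and let $a_j(\theta)=\min_\tau|z_j(\theta,\tau)|$. If
$a_j(\theta)>0$, the path $z_j(\theta,\cdot)$ has a unique continuous
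square root starting at $\sqrt{d_j}\,e^{\pi\mathrm i\theta_j}$. This root
ends at $\pm\omega_j$, and we set $\chi_j(\theta)=\pm a_j(\theta)$
accordingly. If $a_j(\theta)=0$, set $\chi_j(\theta)=0$. Adding $1$ to
$\theta_j$ leaves the motion unchanged and reverses the starting root of
pair $j$. It thus changes the sign of $\chi_j$ only.

We claim that $|\chi_j(\theta)-\chi_j(\theta')|\le\Delta_j$ whenever
$|\theta-\theta'|<1/2$. This is clear if
$a_j(\theta)+a_j(\theta')\le\Delta_j$. Otherwise, no convex combination
of the two paths meets zero. The straight homotopy between them then has
a continuous square root. At $\tau=0$ this root joins the two prescribed
starting roots, because $|\theta_j-\theta'_j|<1/2$. At $\tau=\infty$ it
is constant. The two signs therefore agree, and the claim follows from
$|a_j(\theta)-a_j(\theta')|\le\Delta_j$.

Let $s_j$ be $\chi_j/r$ clipped to $[-1,1]$. By \eqref{eq:Delta}, the map
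$s$ is locally, and hence globally, Lipschitz with constant
$\Lambda=\pi h\Gamma/r\ge4\pi$. Since $d_j\ge r$, a safe motion has
$s(\theta)\in\{\pm1\}^k$. Theorem~\ref{th:product} gives
\[
S(\M)\le\E\, e^{-k/(5\Lambda)}.
\]

\emph{Step 3: counting pairs.} Summing over pairs and cells,
\[
\E k=\binom N2h^{-2}\,\frac{3\pi h^4}{64}\,(1-h^2)^{N-2}\ge\frac N{300}.
\]
Moving one vehicle changes $k$ by at most $2$. The bounded differences
inequality \cite{mcd} then gives
$\E e^{-\lambda k}\le\exp(-\lambda\E k+\lambda^2N/2)$. Taking
$\lambda=1/(25\Lambda)\le1/300$, we get $S(\M)\le e^{-\lambda N/600}$.
It remains to substitute $\Lambda\le\pi\kappa\gamma/(r\sqrt N)$.
\end{proof}

\begin{remark}
The proof uses the plant only through \eqref{eq:lip}. With $\Gamma\ge1$
in place of $\gamma$, point 1) holds for any vehicle dynamics and any
controller whose closed loop satisfies \eqref{eq:lip}. Limits on speed,
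force or workspace cannot weaken it.
\end{remark}

\subsection{The case of affine operators}

Point 1) charges only for neighbouring pairs. An affine operator must pay
for all pairs.

\begin{theorem}\label{th:affine}
There are absolute constants $\varepsilon_0>0$ and $N_0$ such that the
following holds under Assumption~\ref{as} for $N\ge N_0$.
\begin{enumerate}
\item Let $\gamma\ge1$. If an affine $\M\in\mathcal L_2$, possibly
centralized and time-varying, has incremental gain at most $\gamma$ and
$S(\M)\ge1-\varepsilon_0$, then $\gamma\ge cN^2r/\log N$.
\item For every $\gamma\ge C$, some affine $\M\in\mathcal L_2$ with
incremental gain at most $\gamma$ has $S(\M)\ge1-CN^2r/\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Point 2) is proved at the end of Section~\ref{sec:upper}. For point 1),
put $\delta=N^{-2}\log N$ and suppose that $2\Gamma\delta\le r$, with
$\Gamma=\kappa\gamma$. It suffices to show that the motion is unsafe with
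probability at least an absolute positive constant. All constants below
are absolute.

\emph{Step 1: collision events.} Fix a pair $\alpha=\{i,j\}$. Let
$d=y^i-y^j$, and let $\zeta\in Z=[0,1]^{2N-2}$ collect the midpoint of
the pair and all other positions. The density of $(d,\zeta)$ is at most
$1$. It equals $1$ when the midpoint lies in $[\frac14,\frac34]^2$ and
$|d|\le\frac12$. For affine $g:Z\to\R^2$, let $\norm g$ be its $L^2(Z)$
norm.

The relative position has the form $z(\tau)=L(\tau)d+E(\tau)(\zeta)$.
Here $L(\tau)$ is a $2\times2$ matrix of norm at most $\Gamma$, and
$E(\tau)$ is affine. Both are continuous in $\tau$. They start at $(I,0)$
and converge to $(0,\bar p^i-\bar p^j)$.

For every $\lambda>0$, there are a time $\tau$ and an affine $g$ with
\begin{equation}\label{eq:g}
\norm g=\lambda,\qquad z(\tau)=L(\tau)(d-g(\zeta)).
\end{equation}
Indeed, up to the first time $\tau^*$ at which $L$ is singular,
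$g=-L^{-1}E$ is continuous and starts at $0$. If its norm reaches
$\lambda$, we are done. Otherwise $\tau^*$ is finite, since $E=-Lg$ does
not tend to $0$. A limit point $g^*$ at $\tau^*$ satisfies
$E(\tau^*)=-L(\tau^*)g^*$ and $\norm{g^*}\le\lambda$. Adding a suitable
vector of $\ker L(\tau^*)$ to $g^*$ gives \eqref{eq:g}.

Let $n=\lfloor1/(40\delta)\rfloor$. For $a=1,\dots,n$, choose
$g_{\alpha,a}$ as in \eqref{eq:g} with norm
$\frac1{40}+a\delta\le\frac1{20}$. On the event
\[
\mathcal E_{\alpha,a}=\{|d-g_{\alpha,a}(\zeta)|<\delta,\ |d|\ge r\},
\]
the pair comes within $\Gamma\delta<r$, so the motion is unsafe.

\emph{Step 2: their probabilities.} We use the degree-one case of the
Carbery--Wright inequality \cite{cw}: for nonzero affine $g$ and $u>0$,
\begin{equation}\label{eq:cw}
\operatorname{vol}\{\zeta\in Z:|g(\zeta)|\le u\}\le Cu/\norm g.
\end{equation}
Consider the $\zeta$ with midpoint in $[\frac14,\frac34]^2$ and
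$2r\le|g_{\alpha,a}|\le\frac14$. By \eqref{eq:cw} and Chebyshev's
inequality, they have volume at least
$\frac14-\frac1{25}-Cr\ge\frac18$ for large $N$. Since $\delta\le r$,
\[
\pi\delta^2/8\le\Prob(\mathcal E_{\alpha,a})\le\pi\delta^2.
\]
For $a\ne a'$, we have
$\norm{g_{\alpha,a}-g_{\alpha,a'}}\ge|a-a'|\delta$. If both events occur,
the two functions are within $2\delta$ at $\zeta$. By \eqref{eq:cw},
\[
\Prob(\mathcal E_{\alpha,a}\cap\mathcal E_{\alpha,a'})\le C\delta^2/|a-a'|.
\]
For distinct pairs $\alpha,\beta$, pick $i\in\alpha\setminus\beta$ and
$l\in\beta\setminus\alpha$, and fix all other positions. The linear part
of any $g$ has norm at most $\sqrt{12}\norm g$. So the linear part of
\[
(y^i,y^l)\mapsto(d_\alpha-g_{\alpha,a},\,d_\beta-g_{\beta,a'})
\]
is within $\sqrt{24}/20<1/4$ of an orthogonal matrix. Its determinant has
modulus at least $(3/4)^4$, and hence
\[
\Prob(\mathcal E_{\alpha,a}\cap\mathcal E_{\beta,a'})\le C\delta^4.
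\]

\emph{Step 3: second moment.} Let $V$ count the events that occur, and
let $\mu=\binom N2n\delta^2\ge c\log N$. The bounds above give
$\E V\ge c\mu$ and $\E V^2\le C(\mu^2+\mu\log N)$. Therefore
$\Prob(V>0)\ge(\E V)^2/\E V^2\ge c$.
\end{proof}

\section{Operators That Attain the Bounds}\label{sec:upper}

\subsection{Routing with a small ordinary gain}

The next lemma adapts classical row-and-column permutation routing on a
grid. See \cite{demaine} for grid routing of swarms under speed limits.

\begin{lemma}\label{lem:route}
Any configuration of $N$ points can be moved safely, in $O(\log N)$
straight moves, to any configuration with mutual distances at least $r$.
If both lie in $[0,1]^2$ and $r\sqrt N\le1$, then all vehicles stay in
$[-C,C]^2$.
\end{lemma}

\begin{proof}
Let $J=\lceil\sqrt N\rceil$. Sort the points by first coordinate,
breaking ties by label, and cut the list into blocks of $J$ points, the
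last possibly shorter. Let $a\in\{0,\dots,J-1\}$ be the block of a point,
and $a'\in\{0,\dots,J-1\}$ its rank in that block by second coordinate.

Move each point by $(ra,0)$, then by $(0,ra')$, and then straight to
$(2ra,2ra')$. The first move decreases no distance. From then on,
different blocks are at least $r$ apart horizontally. The second move
decreases no distance within a block. From then on, points of one block
are at least $r$ apart vertically. The same procedure, run backwards,
leads from this grid to the final configuration.

It remains to permute a $J\times J$ grid of spacing $2r$, with dummy
vehicles on empty sites. Each vehicle defines an edge from its initial
row to its final row. By K\"onig's theorem, this $J$-regular bipartite
multigraph has a proper edge colouring with $J$ colours. Use the colour
as an intermediate column. The permutation then splits into three phases,
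acting within rows, within columns, and within rows.

Each phase is a binary radix sort on the destination index, least
significant digit first, with $\lceil\log_2J\rceil$ rounds. In one round,
the vehicles with digit $1$ step sideways by $r$. All vehicles then slide
along their line to their new places, zeros first, keeping the order
within each lane. Finally, those with digit $1$ step back. Distances
remain at least $r$ throughout. The bound on the positions follows from
the construction.
\end{proof}

We can now prove point 3) of Theorem~\ref{th:main}. Read $y$ from the
position part $y-\bar p$ of $w_0$. If $y\in[0,1]^{2N}$ and
$|y-\bar p|\ge\sqrt N/5$, let $\M(\wb)$ be the input \eqref{eq:flat} for
the plan of Lemma~\ref{lem:route}. Otherwise let $\M(\wb)=0$. In the
first case,
\[
\norm{\M(\wb)}_2^2\le CN\log N\le25C\log N\,\norm{\wb}_2^2.
\]
A ball of radius $\sqrt N/5$ in $\R^{2N}$ has volume
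$(\pi N/25)^N/N!\le(\pi e/25)^N\le2^{-N}$. Hence $S(\M)\ge1-2^{-N}$.

\subsection{A decentralized Lipschitz plan}

We separate the vehicles by label, one binary digit at a time. At each
stage they line up in columns, so that a single sidestep lets a vehicle
pass everyone in its column. Later stages involve smaller groups and need
less gain.

Fix $\Gamma\ge14$, and let $\nu=\lceil\log_2N\rceil$ and $D=\Gamma+r$.
For $0\le k\le\nu$, put
\begin{gather*}
N_k=2^{\nu-k},\quad \Gamma_k=2^{-k/4}\Gamma,\quad g_k=2r/\Gamma_k,\\
J_k=\lceil\sqrt{N_k}\rceil,\qquad H_k(i)=DN_k\lfloor i/N_k\rfloor.
\end{gather*}
A \emph{$k$-group} consists of the labels with a common value of $H_k$.
It has at most $N_k$ members. Define $\beta_k(i)\in\{0,1\}$ by
$H_{k+1}=H_k+\beta_kDN_{k+1}$.

The \emph{gaps} of stage $k$ are the intervals $[l/J_k,\,l/J_k+g_k]$ for
$1\le l<J_k$. They are disjoint and lie in $[0,1]$, because
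$g_kJ_k\le4\sqrt{2N}\,r/\Gamma<1$. The \emph{columns} are the remaining
intervals of $[0,1]$. Let $f_k(x)$ be the length of the part of the gaps
lying to the left of $x\in\R$. This staircase is constant on each column.

The plan begins with the dilation $y\mapsto\Gamma y$. In stage
$k=0,\dots,\nu-1$, a vehicle that started at $(y_1,y_2)$ passes through
the five points
\begin{equation}\label{eq:way}
\begin{aligned}
&(\Gamma_ky_1,\ \Gamma_ky_2+H_k),\\
&(\Gamma_kf_k(y_1),\ \Gamma_ky_2+H_k),\\
&(\Gamma_kf_k(y_1)+\beta_kr,\ \Gamma_ky_2+H_k),\\
&(\Gamma_kf_k(y_1)+\beta_kr,\ \Gamma_ky_2+H_{k+1}),\\
&(\Gamma_{k+1}y_1,\ \Gamma_{k+1}y_2+H_{k+1}).
\end{aligned}
\end{equation}
After the last stage, vehicle $i$ moves to $(0,Di)$. This configuration
does not depend on $y$, and Lemma~\ref{lem:route} takes it to the
targets.

\begin{lemma}\label{lem:plan}
This plan is safe with probability at least $\exp(-108N^{3/2}r/\Gamma)$.
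\end{lemma}

\begin{proof}
Call $y$ \emph{good} if two conditions hold for every $k<\nu$. No $y_1^i$
lies in a gap, and any two vehicles in the same $k$-group and the same
column satisfy $|y_2^i-y_2^j|\ge g_k$.

Let $y$ be good. If a coordinate difference has modulus at least $r$ and
the same sign at both ends of a move, then it has modulus at least $r$
throughout. Consider two vehicles in stage $k$.
\begin{itemize}
\item If their $k$-groups differ, their vertical separation is at least
$D-\Gamma=r$ at all five points, with a fixed sign.
\item If their columns differ, their horizontal separation is at least
$r$ at all five points, with a fixed sign.
\item If they share group, column and digit $\beta_k$, the same holds for
their vertical separation.
\item If they share group and column but not $\beta_k$, they are at least
$2r$ apart vertically in the first two moves. They are $r$ apart
horizontally in the third, and at least $D-\Gamma=r$ apart vertically in
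the fourth.
\end{itemize}
The initial dilation decreases no distance. The move to $(0,Di)$ keeps a
vertical separation of at least $r$. So good configurations are safe.

Given $y^0,\dots,y^{i-1}$, the conditions that vehicle $i$ adds exclude
an area of at most
\begin{equation}\label{eq:eps}
\varepsilon=\sum_{k<\nu}g_k\Big(J_k-1+\frac{2N_k}{J_k}\Big).
\end{equation}
Since $N_k\le2^{1-k}N$,
\[
\varepsilon\le\frac{6\sqrt{2N}\,r}{\Gamma}\sum_{k\ge0}2^{-k/4}
\le\frac{54\sqrt N\,r}{\Gamma}\le\frac12.
\]
Thus $y$ is good with probability at least
$(1-\varepsilon)^N\ge e^{-2N\varepsilon}$.
\end{proof}

\subsection{Realization by certified RENs}

A REN is a linear system with state $\xi$ and constant biases, in
feedback with scalar neurons $\sigma_l=\sigma(z_l)$ whose slopes lie in
$[0,1]$. It is acyclic if the neurons can be evaluated one after another.
The certificate of \cite[Thm.~1]{ren} for contraction and incremental
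gain $\gamma$ asks for $P\succ0$ and $\lambda_l>0$ such that
\begin{align}
&|\Delta\xi^+|_P^2-|\Delta\xi|_P^2+|\Delta v|^2-\gamma^2|\Delta w|^2\nonumber\\
&\qquad+2\textstyle\sum_l\lambda_l\Delta\sigma_l(\Delta z_l-\Delta\sigma_l)<0
\label{eq:lmi}
\end{align}
for all nonzero $(\Delta\xi,\Delta\sigma,\Delta w)$. Here
$|\xi|_P^2=\xi^{\mathsf T}P\xi$, and the increments $\Delta\xi^+$,
$\Delta z$ and $\Delta v$ are given by the linear part.

\begin{proof}
We prove point 2) of Theorem~\ref{th:main}. Let $v_t(y)$ be the input
\eqref{eq:flat} for the plan above, whose formulas make sense for every
$y$. Writing $w^p$ for the position part of $w$, define
\[
\M_t(\wb)=v_t(\bar p)+\sum_{j=0}^{t}\big[v_j(\bar p+w^p_{t-j})-v_j(\bar p)\big].
\]
When only $w_0$ is nonzero, the output is $v_t(y)$. The first term is the
feedforward signal. The sum acts on each vehicle separately, and its
terms vanish for $j>4\nu+2$.

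Fix a vehicle. Let the feature vector $\phi$ consist of $w^p$ and
\[
2^{-k/8}\big(f_k(\bar p_1+w^p_1)-f_k(\bar p_1)\big),\qquad k<\nu.
\]
The sum is a linear FIR filter applied to $\phi$. By \eqref{eq:flat} and
\eqref{eq:way}, the norms of its coefficients add up to at most
$C\Gamma\sum_k2^{-k/8}$. Its gain is thus less than $C_1\Gamma$ for a
constant $C_1$. It has two outputs, so it has a realization with
$O(\log N)$ states and a nilpotent state matrix.

To compute $f_k(x)$, use $\sigma(z)=\min\{\max\{z,0\},1\}$. Start with
$h=x$. For $l=J_k-1,\dots,1$, perform the update
\[
z_l=(h-l/J_k)/g_k,\qquad h^+=h-g_k\sigma(z_l).
\]
Each update collapses one gap, so the final value of $h$ is $x-f_k(x)$.
The network is acyclic and has $\sum_k(J_k-1)=O(\sqrt N)$ neurons.

Put $R_l=2\Delta\sigma_l(\Delta z_l-\Delta\sigma_l)+\Delta\sigma_l^2$.
Each update satisfies the algebraic identity
\[
|\Delta h^+|^2+g_k^2R_l=|\Delta h|^2.
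\]
Summing over $l$ and using $f_k=x-h$ gives
$|\Delta f_k|^2+2g_k^2\sum_lR_l\le4|\Delta x|^2$. Multiply by $2^{-k/4}$
and sum over $k$. With $l$ now running over all neurons, we obtain
weights $\lambda'_l>0$ and a constant $C_2$ with
\begin{equation}\label{eq:feat}
|\Delta\phi|^2+\textstyle\sum_l\lambda'_lR_l\le C_2^2|\Delta w|^2.
\end{equation}
The strict bounded real lemma provides $P\succ0$ and $\epsilon>0$ with
\[
|\Delta\xi^+|_P^2-|\Delta\xi|_P^2+|\Delta v|^2
\le(C_1\Gamma)^2|\Delta\phi|^2-\epsilon|\Delta\xi|^2.
\]
Choose $\Gamma=\gamma/(2C_1C_2)$, which is at least $14$ when
$\gamma\ge C$. Adding $(C_1\Gamma)^2$ times \eqref{eq:feat} proves
\eqref{eq:lmi} with $\lambda_l=(C_1\Gamma)^2\lambda'_l$. The direct sum
over the vehicles has the same gain bound, and $\M(0)\in\ell_2$.
Lemma~\ref{lem:plan} gives the success probability.
\end{proof}

For point 2) of Theorem~\ref{th:affine}, repeat the construction with
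$J_k=1$. There are no gaps, so $f_k=0$ and $\M$ is affine. Now
\eqref{eq:eps} gives $\varepsilon\le CNr/\Gamma$, and a union bound gives
$S(\M)\ge1-CN^2r/\gamma$.

\section{Conclusions}
For planar formation control under Assumption~\ref{as}, a bound on the
incremental gain limits Neur-SLS at every network size. Within that
bound, decentralized RENs with biases and feedforward are optimal up to a
constant in the exponent. At constant density they need less gain than
any affine operator, by a factor of nearly $\sqrt N$. A further saving
requires bounding the ordinary gain in place of the incremental one. Our
matching construction makes fast and long excursions. The sharp law under
speed or workspace limits, for RENs without feedforward, and in three
dimensions remains open.

\begin{thebibliography}{99}
\bibitem{neursls} L.~Furieri, C.~L. Galimberti, and G.~Ferrari-Trecate,
``Neural system level synthesis: Learning over all stabilizing policies
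for nonlinear systems,'' in \emph{Proc. IEEE CDC}, 2022, arXiv:2203.11812.
\bibitem{ren} M.~Revay, R.~Wang, and I.~R. Manchester, ``Recurrent
equilibrium networks: Flexible dynamic models with guaranteed stability
and robustness,'' arXiv:2104.05942.
\bibitem{react} N.~H. Barbara, R.~Wang, A.~Megretski, and I.~R.
Manchester, ``React to surprises: Stable-by-design neural feedback
control and the Youla-REN,'' arXiv:2506.01226.
\bibitem{boost} L.~Furieri, C.~L. Galimberti, and G.~Ferrari-Trecate,
``Learning to boost the performance of stable nonlinear systems,''
arXiv:2405.00871.
\bibitem{ssm} M.~Zakwan, L.~Massai, E.~C. Balta, and G.~Ferrari-Trecate,
``Free parametrization of $L_2$-bounded structured state-space
controllers for nonlinear control with stability guarantees,''
arXiv:2606.11049.
\bibitem{mad} L.~Furieri, S.~Shenoy, D.~Saccani, A.~Martin, and
G.~Ferrari-Trecate, ``MAD: A magnitude and direction policy
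parametrization for stability constrained reinforcement learning,''
arXiv:2504.02565.
\bibitem{inc} G.~C. Calafiore and L.~El~Ghaoui, ``Implicit neural
networks as static controllers: Certificates and performance
separation,'' arXiv:2607.11122.
\bibitem{kr} D.~E. Koditschek and E.~Rimon, ``Robot navigation functions
on manifolds with boundary,'' \emph{Adv. Appl. Math.}, vol.~11, 1990.
\bibitem{farber} M.~Farber, ``Topological complexity of motion
planning,'' \emph{Discrete Comput. Geom.}, vol.~29, 2003.
\bibitem{fy} M.~Farber and S.~Yuzvinsky, ``Topological robotics: Subspace
arrangements and collision free motion planning,'' arXiv:math/0210115.
\bibitem{demaine} E.~D. Demaine, S.~P. Fekete, P.~Keldenich, H.~Meijer,
and C.~Scheffer, ``Coordinated motion planning: Reconfiguring a swarm of
labeled robots with bounded stretch,'' arXiv:1801.01689.
\bibitem{sls} Y.-S. Wang, N.~Matni, and J.~C. Doyle, ``A system-level
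approach to controller synthesis,'' \emph{IEEE Trans. Autom. Control},
vol.~64, 2019.
\bibitem{fko} U.~Feige, G.~Kindler, and R.~O'Donnell, ``Understanding
parallel repetition requires understanding foams,'' in \emph{Proc. IEEE
CCC}, 2007.
\bibitem{raz} R.~Raz, ``A counterexample to strong parallel repetition,''
\emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{korw} G.~Kindler, R.~O'Donnell, A.~Rao, and A.~Wigderson,
``Spherical cubes and rounding in high dimensions,'' in \emph{Proc. IEEE
FOCS}, 2008.
\bibitem{bm} M.~Braverman and D.~Minzer, ``Optimal tiling of the
Euclidean space using symmetric bodies,'' arXiv:2011.04071.
\bibitem{mcd} C.~McDiarmid, ``On the method of bounded differences,'' in
\emph{Surveys in Combinatorics}, 1989.
\bibitem{cw} A.~Carbery and J.~Wright, ``Distributional and $L^q$ norm
inequalities for polynomials over convex bodies in $\mathbb R^n$,''
\emph{Math. Res. Lett.}, vol.~8, 2001.
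\end{thebibliography}
\end{document}
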